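# Convergent affine scaling trajectories for convex programs over arbitrary closed convex sets

Claude

*Autonomous unpublished manuscript*

We study affine scaling trajectories in the Hessian metric of a barrier function on a closed convex set with nonempty interior in $\mathbb R^n$. For every such set we construct one explicit barrier whose trajectories converge to an optimal solution for every lower semicontinuous convex objective that is differentiable in the interior and attains its minimum. If no optimal solution is interior, the limit is the optimal solution of least norm, whatever the starting point. The same barrier makes the Bregman proximal method and mirror descent converge under the usual smoothness and step size conditions. On a compact set the barrier can be chosen self-concordant, and the discrete affine scaling algorithm with a small constant step then converges for every convex objective with a Lipschitz gradient. On a compact set it can instead be chosen so that the objective error at time $t$ is $o(\omega(t)/t)$, where $\omega$ tends to infinity as slowly as we please. The factor $\omega$ cannot be removed. On the positive semidefinite matrices of trace one and order at least three, we give a single $C^\infty$ convex objective that has divergent trajectories for every Hessian metric achieving the rate $O(1/t)$ uniformly over linear objectives. These metrics include those of the matrix entropy and of all self-concordant barriers with a finite parameter.

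*Key words:* Affine scaling, continuous trajectories, barrier functions, Bregman distances, mirror descent, convex programming, semidefinite programming.

## 1. Introduction

The affine scaling algorithm of Dikin [11] follows the direction of steepest descent in the Hessian metric of the logarithmic barrier. Adler and Monteiro [1] identified its continuous trajectories with solution paths of barrier problems. They deduced that, for a linear program with a bounded optimal face, every trajectory converges to an optimal solution, regardless of degeneracy. Tsuchiya and Muramatsu [21] later proved convergence of the discrete algorithm for step fractions up to $2/3$.

The construction applies to the minimization of any convex function $f$ over a closed convex set $C$. One chooses a convex function $h$ on the interior of $C$, called the kernel, and solves $\dot x=-\nabla^2h(x)^{-1}\nabla f(x)$. The implicit and explicit discretizations in the variable $\nabla h(x)$ are the Bregman proximal method and mirror descent. For all three, the objective values converge under weak assumptions [2, 4, 5, 10]. The difficult question is whether the points converge when there are many optimal solutions and all of them lie on the boundary.

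For general convex objectives, the standard convergence proofs rest on conditions that go back to Bregman [8]. The kernel must be continuous on $C$, and the Bregman distance from $y$ to $x$ must tend to zero whenever $x$ tends to $y$. Convergence under such conditions was shown by Chen and Teboulle [9] for the proximal method, by Alvarez, Bolte and Brahic [2] for the trajectories, and by Bauschke, Bolte and Teboulle [5] for mirror descent. However, Pauwels [19] proved that a Legendre function on a compact set can satisfy these conditions only if the set is a polytope.

Beyond polyhedra the picture is incomplete. In linear semidefinite programming the central path converges [14], but the discrete affine scaling algorithm can fail [15]. For convex objectives on the semidefinite cone, the results of [4, 12] concern objective values and accumulation points. Gilbert, Gonzaga and Karas [13] constructed oscillating central paths with $C^\infty$ convex data. Bolte and Pauwels [7] constructed a kernel on a square for which the trajectories and mirror descent fail to converge even with a linear objective. These examples concern particular kernels. As far as we know, it has remained open whether every convex set has *some* kernel for which convergence always holds.

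We show that it does. Let $C$ have nonempty interior, and let $r$ be a smooth concave function that is positive in the interior and vanishes on the boundary. The kernel is

$$h_r(x)=\Big(8+\frac1{r(x)}\Big)^{1+|x|^2}.\tag{1.1}$$

Its trajectories converge for every lower semicontinuous convex objective that is differentiable in the interior and attains its minimum. The optimal set may be unbounded, and no analyticity, nondegeneracy or error bound is assumed. The variable exponent selects the optimal solution of least norm whenever no optimal solution is interior. In this respect it resembles the slowly vanishing Tikhonov term of Attouch and Cominetti [3], but here the vector field does not depend on time and the objective is not perturbed.

We also determine what convergence costs. On a compact set, $r$ can be chosen so that the objective error exceeds the classical rate $1/t$ by an arbitrarily slowly growing factor. On the positive semidefinite matrices of trace one and order at least three, every kernel that attains the rate $1/t$ uniformly for linear objectives has divergent trajectories for one fixed smooth convex objective.

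Section 2 introduces the trajectories and the kernels. Section 3 proves the convergence theorem. Section 4 treats rates and self-concordance on compact sets, and Section 5 treats the discrete algorithms. The negative result is proved in Section 6, and Section 7 contains some remarks.

## 2. Kernels and their trajectories

In this section we fix the terminology, recall the basic properties of the trajectories, and show that (1.1) is a kernel. Consider the problem

$$\text{(P)}\qquad \min\{f(x);\ x\in C\},$$

with optimal value $f^*$ and optimal set $S$. We write $|\cdot|$ for a Euclidean norm on $\mathbb R^n$ and $\langle\cdot,\cdot\rangle$ for its inner product. Linear equality constraints are handled by working in the affine hull of the feasible set. The following is assumed throughout.

**Assumption 2.1.** (a) $C\subseteq\mathbb R^n$ is closed and convex, with nonempty interior $C^\circ$.

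(b) $f:C\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous, and finite on $C^\circ$.

(c) $S$ is nonempty.

By convexity, $f^*$ is also the infimum of $f$ over $C^\circ$.

A *kernel* is a $C^2$ function $h$ on $C^\circ$ whose Hessian is positive definite and whose gradient maps $C^\circ$ onto $\mathbb R^n$. Its conjugate $h^*$ is then $C^2$ on $\mathbb R^n$, and $\nabla h^*$ is the inverse of $\nabla h$. We write $s=\nabla h(x)$. When $f$ is differentiable on $C^\circ$, a *trajectory* is a solution of

$$\dot x=-\nabla^2h(x)^{-1}\nabla f(x),\qquad x(0)=x^0\in C^\circ,\tag{2.1}$$

or equivalently of $\dot s=-\nabla f(x)$. If $f(x)=\langle c,x\rangle$, then $x(t)$ minimizes $\langle c,x\rangle+\mu[h(x)-\langle s^0,x\rangle]$ with $\mu=1/t$. For the weighted logarithmic barrier this is the characterization given in [1].

For $y\in C$ and $x\in C^\circ$, let

$$\Phi_y(x)=\langle\nabla h(x),x-y\rangle-h(x)=h^*(s)-\langle s,y\rangle .$$

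If $y\in C^\circ$, then $D(y,x)=h(y)+\Phi_y(x)\ge0$ is the Bregman distance. The function $\Phi_y$ remains defined for $y$ on the boundary, where $h$ may be infinite.

For $y\in C^\circ$ and small $\rho>0$ we have $h^*(s)-\langle s,y\rangle\ge\rho|s|-\max_{|z-y|\le\rho}h(z)$. Hence the sublevel sets of $\Phi_y$ are compact subsets of $C^\circ$. The next result is standard (see [2]).

**Proposition 2.1.** *Let $h$ be a kernel and let $f$ be differentiable on $C^\circ$. Then every trajectory extends to all $t\ge0$, and:*

(a) *$\Phi_y(x(t))$ is nonincreasing for every $y\in S$;*

(b) *$f(x(t))-f(z)\le D(z,x^0)/t$ for all $z\in C^\circ$ and $t>0$.*

*In particular, $f(x(t))\to f^*$, and every accumulation point of $x(t)$ lies in $S$.*

**Proof.** For $z\in C$,

$$\frac d{dt}\Phi_z(x(t))=-\langle\nabla f(x),x-z\rangle\le f(z)-f(x).$$

This gives (a). For $z\in C^\circ$ it shows that $x(t)$ stays in a compact subset of $C^\circ$ during bounded time intervals, so the trajectory extends. By (2.1), $f(x(t))$ is nonincreasing, and integration gives (b). The last assertion follows from (b) and lower semicontinuity. □

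We now turn to (1.1). A *defining function* of $C$ is a positive concave $C^2$ function $r$ on $C^\circ$ that tends to zero at every boundary point. Such a function satisfies

$$r(x+\theta(y-x))\ge(1-\theta)\,r(x)\qquad(x\in C^\circ,\ y\in C,\ 0\le\theta<1).\tag{2.2}$$

Defining functions always exist. If $C$ contains no line, it has a self-concordant barrier $F$ with a finite parameter $\nu$ [17, Theorem 2.5.1], and $r=e^{-F/\nu}$ is concave. If $C$ contains lines, apply this to its section orthogonal to them, and take $r=1$ if $C=\mathbb R^n$. For linear and semidefinite constraints one may use the geometric mean of the slacks or of the eigenvalues.

Put

$$q(x)=1+|x|^2,\qquad B(x)=8+1/r(x),\qquad h_r=B^q.$$

In the computations below, primes denote derivatives at $x$ along a fixed direction $v$.

**Proposition 2.2.** *For every defining function $r$, we have $\nabla^2h_r\succeq32I$ on $C^\circ$.*

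**Proof.** The function $\ell(\rho)=\ln(8+1/\rho)$ is decreasing and satisfies $\ddot\ell=(16\rho+1)\dot\ell^{\,2}$. Since $r$ is concave, $A=\ln B=\ell\circ r$ satisfies $A''\ge(A')^2$. Also $A>2$. Hence $\varphi=qA$ satisfies

$$\varphi''=qA''+4\langle x,v\rangle A'+2A|v|^2\ \ge\ \frac2A\Big[(A')^2+|A'x+Av|^2\Big]\ \ge\ \frac{2A}{q}|v|^2 .$$

The last step is the Cauchy–Schwarz inequality applied to $A|v|\le|A'x+Av|+|x||A'|$. Thus $h_r''\ge h_r\varphi''\ge4\cdot8^q|v|^2/q\ge32|v|^2$. □

Only strong convexity and the growth of $h_r$ matter for convergence. We therefore call a $C^2$ function $h$ on $C^\circ$ *admissible* if $\nabla^2h\succeq\sigma I$ for some $\sigma>0$ and

$$M^{-1}h_r\le h\le Mh_r$$

for some defining function $r$ and some constant $M$. An admissible function grows superlinearly and tends to infinity at the boundary, so it is a kernel. By Proposition 2.2, every $h_r$ is admissible.

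## 3. Limiting behavior of the trajectories

In this section we prove that the trajectories of an admissible kernel converge. The classical argument shows that a Bregman distance to an accumulation point tends to zero. On the boundary we argue differently, and show that $\Phi_y$ tends to infinity near every accumulation point that ought to be excluded.

**Lemma 3.1.** *Let $h$ be admissible, $y\in C$, and $x^k\in C^\circ$. Then $\Phi_y(x^k)\to+\infty$ in each of the following cases:*

(a) *$x^k\to\bar x$, where $\bar x$ is a boundary point and $\langle\bar x,\bar x-y\rangle>0$;*

(b) *$|x^k|\to\infty$.*

**Proof.** In both cases $h(x^k)\to\infty$. For $0<\theta\le1/2$ let $z^k=x^k+\theta(y-x^k)$. By (2.2), $B(z^k)\le2B(x^k)$.

In case (a), choose $\theta$ so that $|\bar x+\theta(y-\bar x)|<|\bar x|$. Then $q(z^k)-q(x^k)$ has a negative limit and $B(x^k)\to\infty$. Therefore

$$\frac{h_r(z^k)}{h_r(x^k)}\le2^{q(z^k)}B(x^k)^{\,q(z^k)-q(x^k)}\to0 .$$

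In case (b), take $\theta=1/2$. For large $k$ we have $q(z^k)\le q(x^k)/2$. Since $2B\le B^{4/3}$, the same ratio is at most $8^{-q(x^k)/3}$, which tends to zero.

Thus $h(z^k)=o(h(x^k))$ in both cases. By convexity, $\theta\langle\nabla h(x^k),x^k-y\rangle\ge h(x^k)-h(z^k)$. Consequently

$$\Phi_y(x^k)\ge\big(\theta^{-1}-1-o(1)\big)\,h(x^k)\to\infty.\qquad\square$$

The lemma yields a convergence principle in the style of Opial's lemma [18]. We state it for a general index set, so that it also covers the algorithms of Section 5. The interior case of the proof is the usual one (see [6]).

**Theorem 3.1.** *Let $h$ be admissible, and let $x(t)\in C^\circ$ be defined for $t$ in an unbounded set $T\subseteq[0,\infty)$. Suppose that every accumulation point of $x(t)$ as $t\to\infty$ lies in $S$. Suppose also that for each $y\in S$ there are numbers $\varepsilon_y(t)\to0$ with*

$$\Phi_y(x(t'))\le\Phi_y(x(t))+\varepsilon_y(t)\qquad(t\le t',\ \ t,t'\in T).\tag{3.1}$$

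*Then $x(t)$ converges to a point of $S$. If $S$ meets $C^\circ$, the limit lies in $C^\circ$. Otherwise the limit is the point of least norm in $S$.*

**Proof.** By (3.1), $\Phi_y(x(t))$ is bounded above for large $t$, for each $y\in S$. By Lemma 3.1(b), $x(t)$ is bounded for large $t$.

Suppose that $S$ meets $C^\circ$. Then $x(t)$ eventually stays in a compact subset of $C^\circ$, so it has an accumulation point $\bar x\in S\cap C^\circ$. Along a subsequence $D(\bar x,x(t))\to0$, and (3.1) extends this to the whole family. Strong convexity gives $x(t)\to\bar x$.

Suppose that $S$ lies in the boundary. By Lemma 3.1(a), every accumulation point $\bar x$ satisfies $\langle\bar x,y-\bar x\rangle\ge0$ for all $y\in S$. Since $\bar x\in S$, it is the projection of the origin onto $S$. The accumulation point is therefore unique. □

Proposition 2.1 and Theorem 3.1 together give our main result.

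**Theorem 3.2.** *Let $C$ be a closed convex set with nonempty interior, and let $h$ be admissible, for instance $h=h_r$. For every objective $f$ that satisfies Assumption 2.1 and is differentiable on $C^\circ$, every trajectory (2.1) converges to an optimal solution of* (P). *If no optimal solution is interior, the limit is the optimal solution of least norm.*

The kernel depends on $C$ alone. A nonconstant linear objective has no interior optimal solution, so all of its trajectories have the same limit. For the logarithmic barrier, by contrast, the limit depends on the starting point [1].

## 4. Rates of convergence and self-concordance

In this section $C$ is compact and $Q=\max_Cq$. Multiplying the norm by a small constant makes $Q$ as close to $1$ as we wish, and does not change the optimal solution of least norm. We describe two useful choices of the defining function.

Fix $y\in S$, and for $t\ge1$ let $z_t=y+(x^0-y)/t$. Then $f(z_t)-f^*\le(f(x^0)-f^*)/t$, so Proposition 2.1(b) gives

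$$t\,[f(x(t))-f^*]\le f(x^0)-f^*+D(z_t,x^0)\le f(x^0)-f^*+h(z_t)+K.\tag{4.1}$$

Here $K$ depends only on $h$, $C$ and $x^0$. A bounded kernel thus has the rate $O(1/t)$. Admissible kernels come arbitrarily close to it.

**Theorem 4.1.** *Let $C$ be compact, and let $\omega$ be a positive nondecreasing function tending to infinity. There is a defining function such that every trajectory of the corresponding kernel (1.1) satisfies*

$$f(x(t))-f^*=o(\omega(t)/t).$$

*For fixed $x^0$, the estimate is uniform over objectives for which $f(x^0)-f^*$ is at most a given constant.*

**Proof.** Choose $1\le t_0<t_1<\cdots$ tending to infinity with $\omega(t_{j-1})\ge j(8+2^{j+1})^Q$ for all $j\ge1$. Starting from any defining function $r$, put

$$\tilde r=\sum_{j\ge1}2^{-j}\frac{r}{r+t_j^{-2}} .$$

This is a smooth increasing concave function of $r$ that tends to zero with $r$. Hence $\tilde r$ is a defining function.

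Let $t_{j-1}\le t\le t_j$ and $t\ge1/r(x^0)$. By (2.2), $r(z_t)\ge r(x^0)/t\ge t_j^{-2}$, so $\tilde r(z_t)\ge2^{-j-1}$. Therefore $h_{\tilde r}(z_t)\le(8+2^{j+1})^Q\le\omega(t)/j$. Now apply (4.1). □

The second choice starts from a barrier of the kind used in interior point methods. Recall that a convex $C^3$ function $F$ on $C^\circ$, tending to infinity at the boundary, is *self-concordant* if $|F'''|\le2(F'')^{3/2}$ in every direction. It is a *$\nu$-barrier*, with $\nu\ge1$, if in addition $(F')^2\le\nu F''$. For $x\in C^\circ$, $y\in C$ and $0\le\theta<1$, a $\nu$-barrier satisfies [16, Section 4.2]

$$\langle\nabla F(x),y-x\rangle\le\nu,\qquad F(x+\theta(y-x))\le F(x)-\nu\ln(1-\theta).\tag{4.2}$$

**Theorem 4.2.** *Let $C$ be compact, and let $F$ be a $\nu$-barrier, shifted by a constant so that $F\ge10\nu$. Then*

$$h=100\,F^{\,1+|x|^2}\tag{4.3}$$

*is admissible and self-concordant, and $\nabla^2h\succeq50\nabla^2F$. Its trajectories satisfy $f(x(t))-f^*=O((\ln t)^Q/t)$.*

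**Proof.** Since $(F-8)F''\ge2\nu F''\ge2(F')^2$, the function $r=1/(F-8)$ is concave. Thus $h=100h_r$ is admissible. The rate follows from (4.1) and (4.2).

Let $A=\ln F$, $\varphi=qA$ and $u=(F''/F)^{1/2}$. Then

$$(A')^2\le u^2/10,\qquad0.9u^2\le A''\le u^2,\qquad|A'''|\le3\sqrt F\,u^3 ,$$

where the last bound uses $A'''=F'''/F-3A'u^2+2(A')^3$. Put $N^2=qu^2+|v|^2$. Since $|4\langle x,v\rangle A'|\le0.4qu^2+|v|^2$ and $A>2$, we have $\varphi''\ge N^2/2$. Moreover,

$$|\varphi'''|=\big|qA'''+6\langle x,v\rangle A''+6|v|^2A'\big|\le(3\sqrt F+8)N^3\le17\sqrt F\,(\varphi'')^{3/2}.$$

We have $h_r''=h_r(\varphi''+(\varphi')^2)$ and $h_r'''=h_r(\varphi'''+3\varphi'\varphi''+(\varphi')^3)$. Since $h_r\ge F\ge10$, it follows that

$$|h_r'''|\le(17\sqrt F+4)\,h_r^{-1/2}(h_r'')^{3/2}\le19\,(h_r'')^{3/2}.$$

Hence $100h_r$ is self-concordant. Finally, $h_r''\ge h_ru^2/2\ge F''/2$. □

For example, on the positive semidefinite matrices of order $m$ and trace one, with origin $I/m$, the kernel (4.3) is $100\,(10m-\ln\det X)^{1+|X-I/m|^2}$. It depends only on the eigenvalues of $X$.

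## 5. Limiting behavior of the discrete algorithms

We first consider the methods that take their steps in the variable $s^k=\nabla h(x^k)$:

$$s^{k+1}=s^k-\gamma_k\xi^k,\qquad\gamma_k>0,\qquad\textstyle\sum_k\gamma_k=\infty.\tag{5.1}$$

We use the three point identity [9], which holds for any $x^k,x^{k+1}\in C^\circ$ and $z\in C$:

$$\Phi_z(x^{k+1})-\Phi_z(x^k)=\langle s^{k+1}-s^k,x^{k+1}-z\rangle-D(x^{k+1},x^k).\tag{5.2}$$

**Theorem 5.1.** *Let $h$ be admissible. In each of the following cases the iterates (5.1) converge to an optimal solution. If no optimal solution is interior, the limit is the one of least norm.*

(a) *Proximal method: $x^{k+1}$ minimizes $\gamma_kf+D(\cdot,x^k)$, so that $\xi^k\in\partial f(x^{k+1})$.*

(b) *Mirror descent: $f$ is differentiable on $C^\circ$, $Lh-f$ is convex on $C^\circ$, $\gamma_k\le1/L$, and $\xi^k=\nabla f(x^k)$.*

(c) *Stochastic mirror descent: $C$ is compact, $f$ is finite and continuous on $C$, and the steps are deterministic with $\sum_k\gamma_k^2<\infty$. Conditionally on the past, $\xi^k$ has its mean in $\partial f(x^k)$ and a second moment bounded by a constant. In this case the conclusion holds almost surely.*

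**Proof.** In cases (a) and (b), identity (5.2) gives

$$\Phi_z(x^{k+1})\le\Phi_z(x^k)-\gamma_k[f(x^{k+1})-f(z)]\qquad(z\in C).$$

In case (b) this uses $f(x^{k+1})\le f(x^k)+\langle\xi^k,x^{k+1}-x^k\rangle+LD(x^{k+1},x^k)$, as in [5]. Taking $z=x^k$ shows that $f(x^k)$ is nonincreasing. Summing with $z\in C^\circ$ shows that $f(x^k)\to f^*$. Taking $z\in S$ gives (3.1), so Theorem 3.1 applies.

In case (c), identity (5.2) and strong convexity give

$$\Phi_z(x^{k+1})\le\Phi_z(x^k)-\gamma_k\langle\xi^k,x^k-z\rangle+\gamma_k^2|\xi^k|^2/(2\sigma).$$

Let $e^k$ be $\xi^k$ minus its conditional mean. The series $\sum\gamma_ke^k$ and $\sum\gamma_k\langle e^k,x^k\rangle$ are martingales bounded in $L^2$, and $\sum\gamma_k^2|\xi^k|^2$ has finite expectation. All three converge almost surely. Hence, almost surely, there are $\varepsilon_k\to0$ such that for all $z\in C$ and $l\ge k$,

$$\Phi_z(x^l)\le\Phi_z(x^k)-\sum_{j=k}^{l-1}\gamma_j[f(x^j)-f(z)]+\varepsilon_k.\tag{5.3}$$

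This gives (3.1). With $z\in C^\circ$ it also gives $\liminf f(x^k)=f^*$.

To control the upper limit we compare with an earlier iterate, a device used in [20]. Fix $\eta>0$. For large $l$, let $k=k(l)$ be the last index up to $l$ with $f(x^k)\le f^*+\eta$. Then $k(l)\to\infty$, and (5.3) with $z=x^k$ gives $D(x^k,x^l)\le\varepsilon_k$. Thus $|x^l-x^k|\to0$, and uniform continuity gives $\limsup f(x^l)\le f^*+\eta$. So $f(x^l)\to f^*$, and Theorem 3.1 applies. □

Case (b) covers every objective with a Lipschitz gradient. For the kernel (4.3) it also covers every differentiable objective such that $LF-f$ is convex for some $L$.

We next consider the affine scaling algorithm itself, which needs only one linear system per iteration:

$$x^{k+1}=x^k-\gamma\,\nabla^2h(x^k)^{-1}\nabla f(x^k).\tag{5.4}$$

Let $\|v\|_x=\langle\nabla^2h(x)v,v\rangle^{1/2}$, with dual norm $\|\cdot\|_x^*$. We need the following facts about a self-concordant $h$ [16, Section 4.1]. If $\alpha=\|v\|_x<1$, then $x+v\in C^\circ$. If $\alpha\le1/2$, then

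$$\|\nabla h(x+v)-\nabla h(x)-\nabla^2h(x)v\|_x^*\le2\alpha^2,\qquad\langle\nabla h(x+v)-\nabla h(x),v\rangle\le2\alpha^2.\tag{5.5}$$

For all $z\in C^\circ$,

$$D(z,x)\ge\|z-x\|_x-\ln(1+\|z-x\|_x)\ge\tfrac12\|z-x\|_x-1.\tag{5.6}$$

**Theorem 5.2.** *Let $C$ be compact and let $h$ be the kernel (4.3). Let $f$ be convex and differentiable on $C$, and let $L$ bound both $|\nabla f|$ and the Lipschitz constant of $\nabla f$. For every $0<\gamma\le1/L$ and every $x^0\in C^\circ$, the iterates (5.4) stay in $C^\circ$ and converge to an optimal solution, and*

$$f(x^k)-f^*=O((\ln k)^Q/k).$$

*If no optimal solution is interior, the limit is the one of least norm.*

**Proof.** Let $\delta_k=f(x^k)-f^*$ and $\alpha_k=\|x^{k+1}-x^k\|_{x^k}$. The letter $K$ denotes constants that do not depend on the iteration or on the comparison point $z$. Since $\nabla^2h\succeq32I$, we have $\alpha_k\le1/2$, so the iterates are interior. The Lipschitz bound gives

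$$\alpha_k^2\le2\gamma(\delta_k-\delta_{k+1}).\tag{5.7}$$

In particular, $\delta_k$ is nonincreasing and $\sum\alpha_k^2<\infty$.

By (5.2), (5.5) and the convexity of $f$, for $z\in C$,

$$\Phi_z(x^{k+1})\le\Phi_z(x^k)-\gamma[f(x^k)-f(z)]+2\alpha_k^2\big(1+\|z-x^k\|_{x^k}\big).$$

Applying (5.6) to the midpoint $w$ of $x$ and $z$ gives $\|z-x\|_x\le4+4h(w)+2\Phi_z(x)$. By (4.2), $h(w)\le100(2F(x))^Q$. Therefore

$$\Phi_z(x^{k+1})\le\Phi_z(x^k)-\gamma[f(x^k)-f(z)]+\alpha_k^2\big[4\max\{\Phi_z(x^k),0\}+KF(x^k)^Q\big].\tag{5.8}$$

We use (5.8) three times.

First we bound $F(x^k)$. For $x\ne x^0$, choose $\theta>0$ so that $x+\theta(x-x^0)$ is a boundary point. Then $\theta\|x-x^0\|_x\ge1$, and (4.2) and (5.6) give

$$F(x)\le F(x^0)+\nu\ln(1+1/\theta)\le K\ln(2+D(x^0,x)).$$

Take $z=x^0$ in (5.8), and recall that $\Phi_z\le D(z,\cdot)$ because $h\ge0$. We obtain

$$D(x^0,x^{k+1})\le(1+K\alpha_k^2)D(x^0,x^k)+K.$$

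Hence $D(x^0,x^k)\le Kk$ and $F(x^k)\le K\ln(k+2)$.

Next we prove the rate. Let $N\ge2$, let $z=z_N$ as in Section 4, and put $E_k=D(z,x^k)$ and $\Lambda=\delta_N-\delta_0/N$. By (4.2), $E_0\le K(\ln N)^Q$. For $k<N$, inequality (5.8) gives

$$E_{k+1}\le E_k-\gamma\Lambda+\alpha_k^2\big[4E_k+K(\ln N)^Q\big].$$

If $\Lambda>0$, this implies first that $E_k\le K(\ln N)^Q$ for all $k\le N$, and then, on summing, that $N\gamma\Lambda\le K(\ln N)^Q$. In either case $\delta_N\le K(\ln N)^Q/N$.

Finally, summing (5.7) over the blocks $2^j\le k<2^{j+1}$ shows that $\sum\alpha_k^2F(x^k)^Q<\infty$. For $z\in S$, inequality (5.8) then shows that $\Phi_z(x^k)$ is bounded above, and hence that its increments are bounded above by a summable sequence. This is (3.1), and Theorem 3.1 completes the proof. □

## 6. Divergence for kernels with the rate $1/t$

In this section we show that the factor $\omega$ in Theorem 4.1 cannot be removed. For a kernel $h$ on a compact set, let

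$$\Gamma(h)=\sup\{\langle\nabla h(x),y-x\rangle;\ x\in C^\circ,\ y\in C\}.$$

The trajectory of a linear objective $c$ that starts at the minimizer of $h$ satisfies $\nabla h(x(t))=-tc$. Thus $\Gamma(h)$ is the least constant $\Gamma$ such that all these trajectories have error at most $\Gamma/t$. It is finite for every bounded kernel, by convexity, and for every $\nu$-barrier, by (4.2).

Let $\Delta$ be the set of positive semidefinite symmetric matrices of order $m$ and trace one, regarded as a subset of its affine hull, with the trace inner product. The matrix entropy $\operatorname{tr}X\ln X$ and the barrier $-\ln\det X$ are kernels on $\Delta$ with finite $\Gamma$.

**Theorem 6.1.** *Let $m\ge3$. There is a convex $C^\infty$ function $f$ on the symmetric matrices of order $m$ such that the following holds for every kernel $h$ on $\Delta$ with $\Gamma(h)<\infty$.*

(a) *There is a nonempty open set of starting points from which the trajectory (2.1) does not converge.*

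(b) *For every $\bar\gamma>0$, there is a nonempty open set of starting points from which mirror descent, that is, (5.1) with $\xi^k=\nabla f(x^k)$, does not converge for any steps with $\gamma_k\le\bar\gamma$ and $\sum\gamma_k=\infty$.*

The idea is to drive $\nabla h(X)$ to infinity while $h^*$ hardly decreases. The largest eigenvalue of $\nabla h(X)$ then stays large compared with $\Gamma(h)$. This forces $X$ to follow the top eigenvector, which the objective turns back and forth.

We begin with the objective. For $v\ge3$ let

$$\Psi_1(v)=3v,\qquad\Psi_2(v)=v\,(3+\sin\ln\ln v).$$

Both functions have derivatives between $1$ and $5$. For $i=1,2$, choose a nonincreasing $C^\infty$ function $w_i$ on $\mathbb R$ that is constant on $(-\infty,0]$ and equals $e^{-\Psi_i}$ on $[3,\infty)$. Let $\psi_i(v)=\int_v^\infty w_i$. Then

$$w_i(v)/5\le\psi_i(v)\le w_i(v)\qquad(v\ge3).\tag{6.1}$$

Let $\Theta$ vanish on $(-\infty,0]$ and have derivative $\Theta'(a)=e^{-1/a}$ for $a>0$. Define

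$$f_i(u,g)=\int_0^\infty\max\{ag-u,0\}\,|w_i'(a)|\,da,\qquad f(X)=\sum_{i=1}^2\Theta\big(f_i(X_{im},X_{mm})\big).$$

**Lemma 6.1.** *The function $f$ is convex and $C^\infty$, and $f_i(u,g)=g\,\psi_i(u/g)$ for $g>0$.*

**Proof.** Convexity is clear, and the formula follows by integration by parts. All derivatives of $\psi_i$ decay exponentially at $+\infty$, and $f_i=0$ when $g\le0<u$. Hence $f_i$ is smooth where $g>0$ or $u>0$. Since $f_i(u,g)-f_i(-u,-g)$ is linear, $f_i$ is smooth everywhere except at the origin.

As $f_i$ is positively homogeneous, its derivatives grow at most like a power of the inverse distance to the origin. All derivatives of $\Theta$ vanish at zero, so $\Theta\circ f_i$ is smooth at the origin as well. □

Now fix $h$ with $\Gamma=\Gamma(h)<\infty$, normalized so that $\min h=0$. For a symmetric matrix $Z$, let $X[Z]$ be the maximizer of $\langle Z,X\rangle-h(X)$, and let $G(Z)$ be the maximum value. Then $G$ is convex and $\nabla G(Z)=X[Z]$. Write $\|Z\|$ for the spectral norm.

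**Lemma 6.2.** *We have $\lambda_{\max}(Z)-\langle Z,X[Z]\rangle\le\Gamma$ and $G(Z)\le\lambda_{\max}(Z)$. If $\|Z\|\ge1$, then $G(Z)\ge\lambda_{\max}(Z)-2-\Gamma\ln\|Z\|$.*

**Proof.** The first two bounds restate the definition of $\Gamma$ and the inequality $h\ge0$. Let $Y$ be the projector onto a top eigenvector of $Z$, and put $X_\theta=X[0]+\theta(Y-X[0])$. The derivative of $h(X_\theta)$ is at most $\Gamma/(1-\theta)$. At $\theta=1-1/\|Z\|$ we therefore have $h(X_\theta)\le\Gamma\ln\|Z\|$ and $\langle Z,X_\theta\rangle\ge\lambda_{\max}(Z)-2$. □

**Proof of Theorem 6.1.** We treat (a) and (b) together. In case (a), $X(t)=X[Z(t)]$, and we set $\bar\gamma=0$. In case (b), let $t_k=\sum_{j<k}\gamma_j$ and $X(t)=X[Z(t_k)]$ for $t_k\le t<t_{k+1}$. In both cases $\dot Z=-\nabla f(X(t))$, with dots denoting right derivatives. By the convexity of $G$,

$$G(Z(t))\ge G(Z(0))+\int_0^t\langle\dot Z,X\rangle .\tag{6.2}$$

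*Step 1: the reduced system.* For $\beta\in\mathbb R^2$ and $\tau\in\mathbb R$, let $W$ be the symmetric matrix with $W_{im}=W_{mi}=\beta_i$ for $i=1,2$, with $W_{mm}=-\tau$, and with zeros elsewhere. Let $\lambda$ be the positive root of $\lambda(\lambda+\tau)=|\beta|^2$. Put

$$p=\beta/\lambda,\qquad b=\beta_1+\beta_2,\qquad\rho=\beta_1/\beta_2 .$$

We start at $Z(0)=P+W(0)$, where $\|P\|<1$, $\beta_1(0)=\beta_2(0)=b_0/2$ and $\lambda(0)=b_0^{1/4}$. The number $b_0\ge10^6$ is chosen in Step 3. As $P$ varies, the points $X[Z(0)]$ fill an open set.

The gradient of $f$ has the same pattern of zeros as $W$, so $Z(t)=P+W(t)$. With $g=X_{mm}$, $v_i=X_{im}/g$ and $\kappa_i=\psi_i(v_i)/w_i(v_i)$, the equations of motion are

$$\dot\beta_i=\tfrac12\Theta'(g\psi_i(v_i))\,w_i(v_i)>0,\qquad\dot\tau=2\sum_i(v_i+\kappa_i)\dot\beta_i .$$

They imply

$$\langle\dot Z,X\rangle=-2g\sum_i\kappa_i\dot\beta_i,\qquad\dot\lambda=\frac{2\sum_i(p_i-v_i-\kappa_i)\dot\beta_i}{1+|p|^2}.\tag{6.3}$$

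*Step 2: the position of $X$.* Put $p_i=0$ for $2<i<m$. Every symmetric matrix $Y$ of trace one that is the Gram matrix of vectors $a_1,\dots,a_m$ satisfies

$$\lambda-\langle W,Y\rangle=\lambda\sum_{i<m}|a_i-p_ia_m|^2 .$$

In particular, $\lambda=\lambda_{\max}(W)$. Now $X(t)=X[W(t)+P(t)]$ for a matrix $P(t)$ of norm at most $1+\bar\gamma\max_\Delta\|\nabla f\|$. By Lemma 6.2,

$$\lambda-\langle W,X\rangle\le\Gamma_1:=\Gamma+2+2\bar\gamma\max_\Delta\|\nabla f\| .$$

Let $\delta=10^{-3}$, and suppose for the moment that

$$\lambda\ge\Gamma_1/\delta^2,\qquad|p|\ge1/\delta,\qquad1/4\le\rho\le4.\tag{6.4}$$

Then the Gram vectors of $X$ satisfy $\sum_{i<m}|a_i-p_ia_m|^2\le\delta^2$. They also satisfy $|a_m|^2=g$ and $\sum_{i<m}|a_i|^2=1-g$. The triangle inequality gives $\big|\sqrt{1-g}-|p|\sqrt g\big|\le\delta$. Hence, for $i=1,2$,

$$\tfrac12\le|p|\sqrt g\le\sqrt2,\qquad\big|\sqrt{X_{ii}}-p_i\sqrt g\big|\le\delta,\qquad|v_i-p_i|\le\frac{\delta}{\sqrt g}\le2\delta|p|\le0.01p_i .\tag{6.5}$$

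Since $p_i\ge|p|/\sqrt{17}\ge240$, we have $v_i\ge3$, and so $0<\kappa_i\le1$.

If $\Psi_2(v_2)\ge\Psi_1(v_1)+5$, then $w_2(v_2)\le w_1(v_1)/100$. By (6.1), $\psi_2(v_2)\le\psi_1(v_1)$, and therefore $\dot\beta_2\le\dot\beta_1/100$. The same holds with the indices exchanged. Since $\beta_i\ge b/5$, we obtain

$$\begin{aligned}\Psi_2(v_2)\ge\Psi_1(v_1)+5&\ \Longrightarrow\ \dot\rho/\rho\ge\dot b/(2b),\\ \Psi_1(v_1)\ge\Psi_2(v_2)+5&\ \Longrightarrow\ \dot\rho/\rho\le-\dot b/(2b).\end{aligned}\tag{6.6}$$

*Step 3: conditions (6.4) hold for all time.* Consider an interval $[0,t]$ on which they hold. By (6.3) and (6.5),

$$|\dot\lambda|\le6\delta\dot b/|p|\le\lambda\dot b/(4b).\tag{6.7}$$

Thus $\lambda\le b^{1/4}$, $|p|\ge b^{3/4}/\sqrt2>1/\delta$, and $g\le4b^{-3/2}$. By (6.2) and (6.3), $G(Z)$ decreases in total by at most

$$\int_{b_0}^\infty8b^{-3/2}\,db\le1.$$

We have $1\le\|W(0)\|\le b_0^2$. Lemma 6.2 and $\|P\|<1$ now give

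$$\lambda(t)\ge G(Z(t))-1\ge G(W(0))-3\ge b_0^{1/4}-5-2\Gamma\ln b_0 .$$

Choose $b_0$ so large that the right side exceeds $\Gamma_1/\delta^2$.

Next, $2v\le\Psi_2(v)\le4v$. By (6.5) and (6.6), $\rho$ decreases when it lies in $[3,4]$ and increases when it lies in $[1/4,1/3]$. Since $\rho(0)=1$, it remains in $[1/3,3]$. All the inequalities (6.4) are thus strict throughout the interval, and they are strict at $t=0$. By continuity they hold for all $t\ge0$.

Moreover, $b\to\infty$. Otherwise $W$ would be bounded, so $X(t)$ would remain in a compact subset of the interior of $\Delta$, and on such a set $\dot b$ has a positive lower bound. It follows that $|p|\to\infty$.

*Step 4: oscillation.* By (6.5), $\ln\ln v_2-\ln\ln|p|\to0$. Since $|p|$ is continuous and tends to infinity, there are arbitrarily late time intervals on which $\sin\ln\ln v_2\ge0.9$ and over which $\ln|p|$ increases by an arbitrarily large amount. By (6.7), the derivative of $\ln|p|$ is at most $2\dot b/b$. So $\ln b$ also increases by an arbitrarily large amount over these intervals.

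Suppose that $\rho\le1.1$ throughout such an interval. Then

$$\Psi_2(v_2)-\Psi_1(v_1)\ge(3.9\cdot0.99-3.3\cdot1.01)\,p_2\ge5 .$$

By (6.6), $\ln\rho$ increases by at least half as much as $\ln b$. Once the increase of $\ln b$ is large, this contradicts $\rho\in[1/3,3]$. Hence $\rho>1.1$ at arbitrarily late times.

In the same way, $\sin\ln\ln v_2\le-0.9$ and $\rho\ge0.9$ imply

$$\Psi_1(v_1)-\Psi_2(v_2)\ge(2.7\cdot0.99-2.1\cdot1.01)\,p_2\ge5 .$$

Hence $\rho<0.9$ at arbitrarily late times.

When $\rho>1.1$ we have $p_1-p_2\ge0.067|p|$, and (6.5) gives $\sqrt{X_{11}}-\sqrt{X_{22}}\ge0.03$. When $\rho<0.9$, the same argument gives $\sqrt{X_{11}}-\sqrt{X_{22}}\le-0.03$. Therefore $X(t)$ does not converge. □

## 7. Remarks

Theorems 3.2, 4.1 and 6.1 together locate the threshold on $\Delta$ for $m\ge3$. Convergence for all differentiable convex objectives is compatible with the uniform rate $\omega(t)/t$ for linear objectives of norm one, for every $\omega\to\infty$. It is not compatible with the rate $O(1/t)$. The restriction on $m$ is necessary. For $m=2$ the set $\Delta$ is a disk, so the optimal set is a single point or meets the interior, and the trajectories of every kernel converge.

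Theorem 3.2 does not conflict with the theorem of Pauwels [19], because admissible kernels are infinite on the boundary. A kernel bounded on a compact set, such as the matrix entropy, can be repaired by a small perturbation. If $h_0\ge0$ is such a kernel, then $h_0+\varepsilon h_r$ is admissible for every $\varepsilon>0$ and every defining function $r$.

Several questions are left open. The kernels (1.1) depend on a Euclidean norm, so they are not affinely invariant. We have not shown that their trajectories have finite length, and we make no claim about the dual estimates, whose convergence for linear programs is proved in [1]. The step in (5.4) is a constant multiple of the direction, and our proof does not cover steps that go a fixed fraction of the way to the boundary. Finally, it would be interesting to describe the compact convex sets on which some kernel with finite $\Gamma$ has only convergent trajectories.
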